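# Efficient kernel regression with heterogeneous datasets and an unknown density ratio

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dai and Shao (2024) proved asymptotic normality for a kernel regression estimator that borrows from an external dataset drawn from a different population. We obtain the efficient version of their result. The response is bounded, both datasets record all covariates, the covariate densities are positive and continuous near the point of estimation, and the external conditional density is bounded below and $\beta$-smooth in the covariates. For comparable sample sizes, the ratio of the two conditional densities need only be $s$-smooth in the covariates for some $s>\beta$ and Hölder continuous in the response. If the two conditional distributions differ at the point of estimation, our asymptotic variance is strictly below that of Dai and Shao, and no regular estimator with the same kernel bias does better, even if it knows the ratio. If the ratio is Lipschitz in the response, the efficient limit persists for internal and total sample sizes with $N^{\beta/(2\beta+p)}=o(n^{s/(2s+p)})$, where $p$ is the number of covariates. This condition cannot be weakened in general.

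**KEYWORDS** Asymptotic efficiency; biased sampling; data integration; density ratio; external data; local polynomials

## 1. Introduction

A sample from the population of interest, called the internal dataset, can often be supplemented by an independent external dataset collected under other conditions. Let $Y$ be a response, $U$ a $p$-dimensional covariate, and $D=1$ or $0$ the label of the internal or external population. We estimate

$$\mu_1(u)=E(Y\mid U=u,D=1)\tag{1}$$

at a fixed point from $n$ internal and $m=N-n$ external observations of $(Y,U)$.

Dai and Shao (2024) multiply each external response by an estimate of the ratio of the two conditional densities of $Y$, and then smooth the pooled data. Their Theorem 4.1 gives a normal limit, but leaves three problems.

1. Its variance is not the best possible. It can even exceed the variance obtained by discarding the external data (Section 5).
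2. It requires more than $2+2/p$ derivatives of both joint densities. With that much smoothness, a higher-order method converges faster without any external data.
3. Its limit degenerates when $m/n\to\infty$.

We address all three for a bounded response and an interior point, under the positivity and smoothness conditions of Section 2. We reverse the direction of reweighting: the external data are used to move internal responses from a wide neighbourhood to the point of interest. Section 3 combines this fit with a local internal fit. Section 4 gives the normal limit, a matching variance bound, and the range of sample sizes in which the bound can be reached. The results also cover ratios that are smooth only up to a factor depending on the covariates. Section 5 contains an example, Section 6 lists what remains open, and the Appendix contains the proofs.

When the link between the populations is known, efficient pooling is classical. See Vardi (1985) and Gill et al. (1988) for biased sampling, Wu (2000) for its use in local polynomial regression, and Owen and Zhou (2000) and Tan (2004) for importance sampling. Our two variance formulas are conditional versions of theirs; the contribution here is to attain them with an unknown nonparametric link. Efficiency bounds for finite-dimensional targets under other links are given by Li et al. (2025) and Xu et al. (2026), and Chen (2026) studies density estimation with a very large auxiliary sample. Du et al. (2017) and Cai and Pu (2024) obtain regression rates from a link between the two mean functions, which we do not assume. The idea that a density ratio may be simpler than the densities appears in Liu and Fukumizu (2015), Chai et al. (2025), and Holzmann and Meister (2026). Our weights adapt the multiplicative guide of Hjort and Glad (1995) and Glad (1998), with the external conditional density as the guide.

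## 2. Reweighting the internal dataset

### 2.1. Two models for heterogeneous populations

The pairs $(Y_i,U_i)$ are independent. They come from the internal population for $i\le n$ and from the external population for $n<i\le N$. For notational convenience, the range of $Y$ is $[0,1]$ and the point of interest is $u=0$. Write $Q_h=[-h,h]^p$.

In population $D=j$, let $f_j$ be the density of $U$, let $g_j(y\mid u)$ be the conditional density of $Y$, and let $E_j(\cdot\mid u)$ be the conditional expectation. Put $r(y,u)=g_1(y\mid u)/g_0(y\mid u)$. The symbols $E_j$, $\mathrm{Var}_j$, $\mathrm{Cov}_j$ and $r(y)$ refer to $u=0$, and $\sigma_1^2=\mathrm{Var}_1(Y)$.

Let $\|\cdot\|_\beta$ be the Hölder norm on $Q_1$. It is the largest of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of order $\lceil\beta\rceil-1$. For $0<\beta\le s$, $0\le t\le1$ and $L\ge2^p$, consider the following conditions on $[0,1]\times Q_1$.

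(A1) $L^{-1}\le f_j\le L$ for $j=0,1$.

(A2) $g_0\ge L^{-1}$, and $\|g_0(y\mid\cdot)\|_\beta\le L$ for every $y$.

(A3) $r(y,u)=\rho(y,u)/\alpha(u)$, where $\alpha\ge L^{-1}$, $\|\rho(y,\cdot)\|_s\le L$ and $|\rho(y,u)-\rho(y',u)|\le L|y-y'|^t$.

Let $\mathcal M_1$ be the set of pairs of populations satisfying (A1)–(A3), and let $\mathcal M_0$ be the subset with $\alpha\equiv1$. The index $\iota\in\{0,1\}$ denotes the model in use. None of the functions is known, and $g_0$ need not be continuous in $y$.

If the support near the point is the product of a compact interval and a cube, condition (B5) of Dai and Shao (2024) places the populations in $\mathcal M_0$ with $\beta=2$, $s=3$ and $t=1$, after rescaling. Given (A1)–(A2), their exponential tilt model lies in $\mathcal M_1$ for every $s$, with $\rho=e^{-\gamma y}$ and $t=1$.

### 2.2. Moving internal responses with external data

For a bounded function $q$,

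$$E_1\left\{q(Y)\frac{g_0(Y\mid u)}{g_0(Y\mid v)}\,\Big|\,v\right\}=\frac1{\alpha(v)}\int q(y)\rho(y,v)g_0(y\mid u)\,dy.\tag{2}$$

At $v=u$ this equals $E_1(q\mid u)$. In $\mathcal M_0$ it is $s$-smooth in $v$, although $E_1(q\mid v)$ may be only $\beta$-smooth. In $\mathcal M_1$ the same holds after dividing by the value of (2) for $q\equiv1$. Reweighted internal responses can therefore be smoothed over a wide window.

Let $z(x)$ be the vector of monomials of degree at most $\ell$, with first entry 1. Divide a window $Q_h$ into cubes of side $d$, where $2h/d$ is an integer. For $u\in Q_h$, let $\widehat I^j_u(q)$ be the value at $u$ of the least squares polynomial of degree $\ell$ fitted to $q(Y_i)$, using the observations of dataset $j$ in the cube containing $u$. We write it as $\sum_i\omega_i(u)q(Y_i)$, summed over that dataset.

Divide $[0,1]$ into $k$ equal bins, and let $I(y)$ be the bin containing $y$. For $i\le n$ with $U_i\in Q_h$, define

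$$\widehat g(y\mid u)=k\,\widehat I^0_u(1_{I(y)}),\qquad W_i=\frac{\widehat g(Y_i\mid u)}{\widehat g(Y_i\mid U_i)},\qquad z_i=z(U_i/h).$$

With sums over these $i$, we estimate $E_1(q\mid u)$ by

$$\widehat T_u(q)=z(u/h)^\top\Big(\sum_iW_i^\iota z_iz_i^\top\Big)^{-1}\sum_iz_iW_i\,q(Y_i).\tag{3}$$

For $\iota=0$ this is an ordinary least squares fit to $W_iq(Y_i)$. For $\iota=1$ it is a weighted least squares fit to $q(Y_i)$. Throughout, an estimator is set to zero when it is undefined.

## 3. Combining the two datasets efficiently

Suppose that $m/n\to a\in(0,\infty]$. Put $\lambda_1=f_1(0)\lim n/N$ and $\lambda_0=f_0(0)\lim m/N>0$. Define

$$w(y)=\frac{r(y)}{\lambda_1r(y)+\lambda_0},\qquad \nu_0=\frac{E_0\{(r-1)wY\}}{E_0\{(r-1)w\}},\qquad\nu_1=\frac{E_0(wY)}{E_0(w)}.\tag{4}$$

Since $w$ is strictly increasing in $r$, the denominator of $\nu_0$ is positive unless $r(\cdot)\equiv1$. In that case we set $\nu_0=0$. With $\nu=\nu_\iota$, let

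$$S(y)=w(y)(y-\nu),\qquad \Sigma_\iota=\lambda_1\mathrm{Var}_1(S)+\lambda_0\mathrm{Var}_0(S).\tag{5}$$

Thus $E_0S=E_1S$ when $\iota=0$, and $E_0S=0$ when $\iota=1$. The function $q^*(y)=\{1-\lambda_1w(y)\}(y-\nu)$ satisfies

$$y=\nu+\lambda_1S(y)+q^*(y),\qquad r(q^*-\iota E_1q^*)=\lambda_0S.\tag{6}$$

We estimate the conditional mean of $\lambda_1S$ from nearby internal data, and that of $q^*$ by (3).

Only a crude estimate of this split is needed. Reserve $n'=\lfloor n/\log n\rfloor$ observations from each dataset. Among the reserved observations of dataset $j$ with covariate in $Q_h$, let $\check f_j$ be their number divided by $n'(2h)^p$, and let $\check g_j$ be the density histogram of their responses on the $k$ bins. Set

$$\check r=\check g_1/\check g_0,\qquad \check\lambda_0=\check f_0\,m/N,\qquad\check\lambda_1=\check f_1\,(n/N)\,1\{m\le n\log n\}.$$

Substitute these quantities into (4)–(6), adding $1/\log n$ to the denominator of $\nu_0$. This gives $\check\nu$, $\check S$, $\check q$ and $\check\Sigma$. For a kernel $\kappa$ and $\kappa_b(u)=b^{-p}\kappa(u/b)$, the proposed estimator is

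$$\widetilde\mu=\int\kappa_b(u)\left\{\check\nu+\check\lambda_1\widehat I^1_u(\check S)+\widehat T_u(\check q)\right\}du,\tag{7}$$

where $\widehat I$ and $\widehat T$ use the observations that were not reserved.

## 4. Asymptotic normality and optimality

For a pair of populations $P$, write $\mu_b(P)=\int\kappa_b(u)\mu_1(u)\,du$. Centring at $\mu_b$ allows us to compare estimators with the same kernel bias $\mu_b-\mu_1(0)$.

A sequence $P_n$ is *local* at $P\in\mathcal M_\iota$ if it has the covariate densities of $P$, lies in $\mathcal M_\iota$ with $L$ replaced by some fixed $L'$, and satisfies $\sup|g_{j,n}-g_j|=O(n^{-\epsilon})$ for $j=0,1$ and some $\epsilon>0$. The constant sequence is local. An estimator $T_n$ is *regular* at $P$ if $\sqrt{Nb^p}\{T_n-\mu_b(P_n)\}$ converges to the same law along all local sequences.

**Theorem 4.1.** *Let $P\in\mathcal M_\iota$ with $t>0$, and put $\delta^2=(Nb^p)^{-1}+(nh^p)^{-1}$. Suppose that:*

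(C1) *$f_0$ and $f_1$ are continuous at $0$, and $m/n\to a\in(0,\infty]$.*

(C2) *$\kappa$ is continuous, is supported in $Q_1$, and integrates to one.*

(C3) *$\ell\ge s+\beta-1$, $d=o(b)$, $b=o(h)$, and $Nb^p/(Nb^p+nh^p)\to\tau$. For some $A>0$, $d\ge n^{-A}$ and $h+k^{-1}+\delta\le n^{-1/A}$. Finally,*

$$d^\beta+h^s+h^\beta k^{-t}+\frac k{md^p}+\frac k{nh^p}=o(\delta).$$

*Then, along every local sequence, $\check\Sigma\to\Sigma_\iota$ in probability and*

$$\frac{\widetilde\mu-\mu_b(P_n)}\delta\xrightarrow{d}\mathcal N\left(0,\ (1-\tau)\Sigma_\iota\int\kappa^2+\tau\frac{\sigma_1^2}{f_1(0)}\int K^2\right),\tag{8}$$

*where $K(x)=z(0)^\top(\int_{Q_1}zz^\top)^{-1}z(x)1\{x\in Q_1\}$.*

The second variance term is the cost of not knowing the ratio. The next result says when it can be removed.

**Corollary 4.1.** *Let $P\in\mathcal M_\iota$ with $s>\beta$ and $t>0$, and assume* (C1)–(C2). *Let $Nb^{p+2\beta}\to c\in[0,\infty)$, with $b\ge n^{-A}$ and $Nb^p\ge n^{1/A}$ for some $A>0$. Suppose either that $a<\infty$, or that $t>1-\beta/s$ and*

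$$Nb^p=o\big(n^{2s/(2s+p)}\big).\tag{9}$$

*Then $\ell,d,h,k$ can be chosen so that, along every local sequence,*

$$\sqrt{Nb^p}\{\widetilde\mu-\mu_b(P_n)\}\xrightarrow{d}\mathcal N\Big(0,\ \Sigma_\iota\int\kappa^2\Big).\tag{10}$$

*If $a<\infty$, this choice does not depend on $s$ or $t$.*

When $c>0$, condition (9) is the same as $N^{\beta/(2\beta+p)}=o(n^{s/(2s+p)})$. It allows $N$ to be polynomially larger than $n$.

To compare with Dai and Shao (2024), take $\beta=2$, $a<\infty$, $\int x\kappa(x)\,dx=0$, and a fixed $P$ with $\mu_1$ twice differentiable at 0. Taylor's formula turns (10) into

$$\sqrt{Nb^p}\{\widetilde\mu-\mu_1(0)\}\xrightarrow{d}\mathcal N\Big(\frac{\sqrt c}2\int x^\top\nabla^2\mu_1(0)x\,\kappa(x)\,dx,\ \Sigma_\iota\int\kappa^2\Big).$$

This bias is theirs without the terms in $\nabla\log f_j$. On the same scale their variance is $\Sigma_{\rm DS}\int\kappa^2$, where

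$$\Sigma_{\rm DS}=\frac{\lambda_1\sigma_1^2+\lambda_0\mathrm{Var}_0(rY)}{\lambda^2},\qquad\lambda=\lambda_0+\lambda_1.$$

For the internal kernel estimator the corresponding factor is $\sigma_1^2/\lambda_1$.

**Proposition 4.1.** *Let $P\in\mathcal M_1$ with $t>0$, and let $0<a<\infty$. Then $\Sigma_0\le\Sigma_1<\sigma_1^2/\lambda_1$. Also $\Sigma_0\le\Sigma_{\rm DS}$, with equality if and only if $r(\cdot)\equiv1$.*

We next show that the variance in (10), the range (9), and the requirement $s>\beta$ are sharp.

**Theorem 4.2.** *Let $P\in\mathcal M_\iota$ with $t>0$. Assume* (C1)–(C2) *and $Nb^{p+2\beta}\to c\in(0,\infty)$.*

(i) *If $\iota=0$, assume that $r(\cdot)\not\equiv1$, or that $r(\cdot,u)\equiv1$ for all $u$ near $0$. The limit law of every regular estimator is the convolution of $\mathcal N(0,\Sigma_\iota\int\kappa^2)$ with another law. Moreover, every estimator satisfies*

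$$\sup_{(P_n)\ \rm local}\ \liminf_n\ Nb^pE_{P_n}\{T_n-\mu_b(P_n)\}^2\ge\Sigma_\iota\int\kappa^2.$$

*Both statements hold even if $\rho$ is known and is held fixed along the local sequences.*

(ii) *Suppose that $s>\beta$ and that* (9) *fails. If $\iota=0$, assume also that $\|\mu_1\|_s<\infty$. Then no estimator is regular at $P$.*

(iii) *If $s=\beta$ and $a<\infty$, the convolution statement and the risk bound in* (i) *hold, for unknown $\rho$, with $\Sigma_\iota$ replaced by the internal-only factor $\sigma_1^2/\lambda_1$.*

In $\mathcal M_1$ with $s>\beta$, $t>1-\beta/s$ and $c>0$, a regular estimator therefore exists if and only if (9) holds, and $\widetilde\mu$ is then efficient. The last result gives the best rate outside this range, and shows that some smoothness in $y$ is needed for a uniform gain in rate.

**Theorem 4.3.** *Let $m\ge n$, $\delta_*=N^{-\beta/(2\beta+p)}+n^{-s/(2s+p)}$, and $\mathcal R=\inf_T\sup_{P\in\mathcal M_\iota}E_P|T-\mu_1(0)|$. There is a constant $C$, independent of $n$ and $m$, such that*

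$$\mathcal R\ge C^{-1}\left\{\delta_*+n^{-\beta/(2\beta+p)}N^{-2tp/(2\beta+p)}\right\}.$$

*If $t\ge1-\beta/s$, then $\mathcal R\le C\delta_*$.*

In particular, when $s=\beta$ or $t=0$, no amount of external data improves the minimax rate $n^{-\beta/(2\beta+p)}$.

## 5. A numerical comparison

Take $g_0(y\mid0)=1$, $g_1(y\mid0)=2y$ and $\lambda_0=\lambda_1=1/2$. Then $w(y)=4y/(2y+1)$, $\nu_1\approx0.609$ and $\nu_0\approx1.190$. Direct integration gives the following asymptotic variance factors.

| Estimator | Variance factor |
|---|---|
| Dai and Shao (2024) | $37/180\approx0.206$ |
| Internal data only | $1/9\approx0.111$ |
| $\widetilde\mu$ with $\iota=1$ | $0.054$ |
| $\widetilde\mu$ with $\iota=0$ | $0.024$ |

The first two rows show that the variance in their Theorem 4.1 need not decrease with $a$, contrary to the remark following that theorem. Adding a large constant to $Y$ makes the first entry arbitrarily large and leaves the other three unchanged.

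## 6. Discussion

We have assumed a bounded response, an external conditional density bounded below, and a compactly supported kernel. External datasets with unmeasured covariates, which are the subject of Theorem 4.2 of Dai and Shao (2024), are not treated. Finite-sample performance and data-driven tuning have not been studied.

Two cases remain open within our models. If $a=\infty$ and $0<t\le1-\beta/s$, Corollary 4.1 applies with any $s'\in(\beta,\beta/(1-t))$ in place of $s$, but we do not know the exact range of $N$. In $\mathcal M_0$, the efficiency bound is not established when the conditional distributions agree at the point but differ arbitrarily near it. The normal limit (10) still holds there.

## Appendix

Throughout, $n$ is large, and $C$ and $\epsilon$ are positive constants that may change from line to line. In the two lemmas they are uniform over the model. Put $n_1=n$, $n_0=m$ and $[\phi]_i=\phi(Y_i)-E\{\phi(Y_i)\mid U_i\}$.

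A bar denotes averaging in $y$ over each bin. Write $\bar g=\bar g_0$ and $G=g_0/\bar g$, so that $\bar G=1$. Hölder bounds are preserved by products, by integration in $y$, and by quotients with denominators bounded below. Hence $\bar g$, $G$, $\alpha=\int\rho g_0\,dy$, $r$ and $g_1$ have $\beta$-norm at most $C$, uniformly in $y$.

We use Bernstein's inequality and the following consequence of it. If independent centred variables are bounded by $Cx$ and have total variance at most $Cx$, where $x\le1$, then their sum has $L^4$ norm at most $C\sqrt x$.

**Lemma A.1.** *Assume* (A1), *$\ell\ge\lceil\beta\rceil-1$, $n^{-A}\le d\le h\le1$ and $n_jd^p\ge n^\epsilon$. There is an event of probability $1-O(n^{-2})$, determined by the covariates of dataset $j$, on which every cube contains at most $Cn_jd^p$ observations and, for all $u\in Q_h$ and all $F$,*

$$|\omega_i(u)|\le\frac C{n_jd^p},\qquad\Big|\sum_i\omega_i(u)F(U_i)-F(u)\Big|\le Cd^\beta\|F\|_\beta.\tag{A.1}$$

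*If also* (C1)–(C2) *hold, $d=o(b)$, $b=o(h)$ and $h\to0$, then on this event, uniformly in $i$,*

$$\int\kappa_b\omega_i=\frac{\kappa(U_i/b)+o(1)}{n_jf_j(0)b^p},\qquad\int|\kappa_b\omega_i|\le\frac C{n_jb^p}.\tag{A.2}$$

*These integrals vanish unless $U_i\in Q_{2b}$, and at most $Cn_jb^p$ observations lie there.*

**Proof.** For a cube $B$ with lower corner $u_B$, let $z_B(u)=z\{(u-u_B)/d\}$ and

$$\Gamma_B=(n_jd^p)^{-1}\sum_{U_i\in B}z_B(U_i)z_B(U_i)^\top,\qquad \Gamma=\int_{[0,1]^p}zz^\top.$$

The matrix $\Gamma$ is positive definite, and $E\Gamma_B$ lies between $L^{-1}\Gamma$ and $L\Gamma$. There are polynomially many cubes. Bernstein's inequality and a union bound therefore give $\max_B\|\Gamma_B-E\Gamma_B\|\le n^{-\epsilon/3}$ with the stated probability.

For $u,U_i\in B$ we have $\omega_i(u)=(n_jd^p)^{-1}z_B(u)^\top\Gamma_B^{-1}z_B(U_i)$. This bounds the weights, and the first entry of $\Gamma_B$ bounds the counts. The weights reproduce polynomials, so Taylor's formula completes (A.1).

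Under the additional conditions, $\Gamma_B=f_j(0)\Gamma+o(1)$. Since $\int_{[0,1]^p}z=\Gamma z(0)$, we also have $\int_B\kappa_bz_B=(d/b)^p\{\kappa(U_i/b)\Gamma z(0)+o(1)\}$ for $U_i\in B$. Substitution gives the first part of (A.2). The other claims follow from the bounds on weights and counts. ■

**Lemma A.2.** *Let $P\in\mathcal M_\iota$, $\ell\ge s+\beta-1$, $n^{-A}\le d\le h\le n^{-1/A}$ and $k/(md^p)+k/(nh^p)\le n^{-1/A}$. Let $q$ be nonrandom, bounded by $C$, and $C$-Lipschitz on each bin. Put*

$$\eta=h^s+h^\beta k^{-t},\qquad\zeta^2=\frac k{md^p}+\frac1{nh^p}+d^{2\beta}.$$

*There is an event $\mathcal E$ of probability $1-O(n^{-2})$, not depending on $u$ or $q$, such that for $u\in Q_h$,*

$$\widehat T_u(q)-E_1(q\mid u)=\frac1{nh^p}\sum_{i\le n}K_u(U_i)e_u(Y_i,U_i)+\sum_{i>n}\omega_i(u)[\phi_u]_i+R_u,\tag{A.3}$$

$$\|R_u1_{\mathcal E}\|_{L^2}\le C\{\eta+d^\beta+\zeta^2+(mh^p)^{-1/2}\}.$$

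*The functions $K_u,e_u,\phi_u$ are nonrandom, $E_1\{e_u(Y,v)\mid v\}=0$, and $K_u(v)=z(u/h)^\top M_u^{-1}z(v/h)1\{v\in Q_h\}$. Uniformly in $y$ and in $u,v\in Q_h$,*

$$\begin{aligned}M_u&=\int_{Q_1}z(x)z(x)^\top f_1(hx)\,dx+O(h^{\beta\wedge1}),\\ e_u(y,v)&=q(y)-E_1q+O(h^{\beta\wedge1}),\\ \phi_u(y)&=r(y)\{q(y)-\iota E_1q\}+O(h^{\beta\wedge1}+k^{-t}).\end{aligned}\tag{A.4}$$

**Proof.** Fix $u$, and define

$$W^*(y,v)=\frac{\bar g(y\mid u)}{\bar g(y\mid v)},\qquad\theta(v)=\frac{E_1(W^*q\mid v)}{E_1\{(W^*)^\iota\mid v\}},\qquad e_u=W^*q-(W^*)^\iota\theta.$$

Then $\theta(u)=E_1(q\mid u)$ and $E_1(e_u\mid v)=0$. Internal sums below run over $U_i\in Q_h$. Write $W_i^*=W^*(Y_i,U_i)$, and put

$$\widehat M_u=\frac1{nh^p}\sum_iW_i^\iota z_iz_i^\top,\qquad M_u=E\Big\{\frac1{nh^p}\sum_i(W_i^*)^\iota z_iz_i^\top\Big\}.$$

Since $W^*=1+O(h^{\beta\wedge1})$, the first two lines of (A.4) hold.

*Step 1: polynomial approximation of $\theta$.* We have

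$$\theta(v)=\frac{\int q(y)\rho(y,v)\bar g(y\mid u)G(y,v)\,dy}{V(v)^\iota},\qquad V(v)=\int\rho(y,v)\bar g(y\mid u)G(y,v)\,dy.$$

Let $\theta^\circ$ be the same expression with $G$ replaced by 1 in both integrals. Both denominators are bounded below, so $\|\theta^\circ\|_s\le C$. Set

$$F(y,v)=\{q(y)-\iota\theta^\circ(v)\}\rho(y,v),\qquad H(y,v)=\frac{\bar g(y\mid u)\{G(y,v)-1\}}{V(v)^\iota}.$$

The definition of $\theta^\circ$ gives $\theta-\theta^\circ=\int FH\,dy$. Since $\bar H=0$,

$$\theta-\theta^\circ=\int(F-\bar F)H\,dy.$$

Uniformly in $y$, we have $|F-\bar F|\le Ck^{-t}$, $\|F-\bar F\|_s\le C$ and $\|H\|_\beta\le C$. On $Q_h$, therefore, $F-\bar F$ is within $Ch^s$ of a polynomial of degree less than $s$, and that polynomial is bounded by $C(k^{-t}+h^s)$. Likewise, $H$ is within $Ch^\beta$ of a bounded polynomial of degree less than $\beta$.

Multiply these approximations, integrate in $y$, and add the Taylor polynomial of $\theta^\circ$. This shows that $\theta$ is within $C\eta$ on $Q_h$ of a polynomial of degree less than $s+\beta$, hence of degree at most $\ell$.

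*Step 2: the estimated weights.* Let $\Delta(y,v)=\widehat g(y\mid v)/\bar g(y\mid v)-1$. Condition on external covariates in the event of Lemma A.1. By (A.1), the mean of $\Delta(y,v)$ is $O(d^\beta)$. Its centred part is a sum of independent terms bounded by $Ck/(md^p)$, with total variance at most $Ck/(md^p)$.

The same two bounds hold for each coefficient, in the basis $z_B$, of the centred part of $\widehat g(y\mid\cdot)$. Apply Bernstein's inequality to these coefficients and take a union bound over cubes and bins. We obtain an event $\mathcal E_0$ of probability $1-O(n^{-2})$, determined by the external data and contained in the event of Lemma A.1, such that

$$\sup|\Delta|\le\tfrac12\ \text{ on }\mathcal E_0,\qquad\sup_{y,v}\|\Delta(y,v)1_{\mathcal E_0}\|_{L^4}\le C\zeta.\tag{A.5}$$

Let $\mathcal E_1$ be the event that $(nh^p)^{-1}\sum_iz_iz_i^\top$ has eigenvalues in $[C^{-1},C]$. It also has probability $1-O(n^{-2})$. On $\mathcal E=\mathcal E_0\cap\mathcal E_1$, the $W_i$ are bounded above and below, $\|\widehat M_u^{-1}\|\le C$, and $Q_h$ contains at most $Cnh^p$ internal observations.

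*Step 3: linearization.* For a polynomial $\Theta$ of degree at most $\ell$,

$$\Theta(u)=z(u/h)^\top\widehat M_u^{-1}\frac1{nh^p}\sum_iz_iW_i^\iota\Theta(U_i).$$

Step 1 therefore gives, on $\mathcal E$,

$$\widehat T_u(q)-\theta(u)=z(u/h)^\top\widehat M_u^{-1}Z+O(\eta),\qquad Z=\frac1{nh^p}\sum_iz_i\{W_iq(Y_i)-W_i^\iota\theta(U_i)\}.$$

Now $W_i=W_i^*\{1+\Delta(Y_i,u)\}/\{1+\Delta(Y_i,U_i)\}$. Expanding this quotient yields $Z=Z_1+Z_2+Z_3$, where

$$\begin{aligned}Z_1&=\frac1{nh^p}\sum_iz_ie_u(Y_i,U_i),\\ Z_2&=\frac1{nh^p}\sum_iz_iW_i^*\{q(Y_i)-\iota\theta(U_i)\}\{\Delta(Y_i,u)-\Delta(Y_i,U_i)\},\\ |Z_3|&\le\frac C{nh^p}\sum_i\{\Delta(Y_i,u)^2+\Delta(Y_i,U_i)^2\}.\end{aligned}$$

Condition on the internal data and apply (A.5) and Minkowski's inequality. Together with the moment bound for centred internal sums, this gives

$$\|Z_31_{\mathcal E}\|_{L^2}\le C\zeta^2,\qquad\|Z_1\|_{L^4}+\|Z_21_{\mathcal E}\|_{L^4}+\|(\widehat M_u-M_u)1_{\mathcal E}\|_{L^4}\le C\zeta.$$

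We may thus drop $Z_3$ and, by the Cauchy–Schwarz inequality, replace $\widehat M_u^{-1}$ by $M_u^{-1}$. The $L^2$ cost on $\mathcal E$ is $C\zeta^2$. The term $Z_1$ then gives the first sum in (A.3).

Given the external data, $Z_2$ is a sum of independent terms. Its conditional variance, integrated over $\mathcal E_0$, is at most $C\zeta^2/(nh^p)\le C\zeta^4$. We may therefore replace $Z_2$ by its conditional mean. What remains is

$$h^{-p}\int_{Q_h}\!\int_0^1\chi(y,v)\{\Delta(y,u)-\Delta(y,v)\}\,dy\,dv,\tag{A.6}$$

with the bounded nonrandom function

$$\chi(y,v)=K_u(v)f_1(v)\bar g(y\mid u)\{q(y)-\iota\theta(v)\}r(y,v)G(y,v).$$

*Step 4: the external term.* For $v,x\in Q_h$, put $\varphi_{v,x}(y)=\bar\chi(y,v)/\bar g(y\mid x)$. The definition of $\widehat g$ and (A.1) give

$$\int\chi(y,v)\Delta(y,x)\,dy=\sum_{i>n}\omega_i(x)\varphi_{v,x}(Y_i)-E_0(\varphi_{v,x}\mid x)=\sum_{i>n}\omega_i(x)[\varphi_{v,x}]_i+O(d^\beta).$$

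First take $x=v$ and average over $v$. Given the covariates, the resulting sum has at most $Cmh^p$ independent centred terms, each bounded by $C/(mh^p)$. Its $L^2$ norm is at most $C(mh^p)^{-1/2}$.

Next take $x=u$. This part of (A.6) gives the second sum in (A.3), with $\phi_u=h^{-p}\int_{Q_h}\varphi_{v,u}\,dv$. On each bin, $(q-\iota\theta)r$ has oscillation $O(k^{-t})$, while $G\ge0$ and $\bar G=1$. Hence

$$\varphi_{v,u}(y)=K_u(v)f_1(v)r(y)\{q(y)-\iota E_1q\}+O(h^{\beta\wedge1}+k^{-t}).$$

The first line of (A.4) implies $h^{-p}\int K_uf_1=1+O(h^{\beta\wedge1})$. This proves the last line of (A.4). ■

**Proof of Theorem 4.1.** Work under a local sequence $P_n$. Both lemmas apply with $L'$ in place of $L$.

We begin with the reserved data. By (C3), $k/(n'h^p)$, $h$ and $k^{-1}$ are polynomially small. Bernstein's inequality for the bin counts gives $\check f_j\to f_j(0)$ in probability and

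$$\sup_y|\check g_j(y)-\bar g_j(y\mid0)|=O_p(n^{-\epsilon}).$$

Since $\bar g_1(\cdot\mid0)/\bar g_0(\cdot\mid0)=r+O(k^{-t})$, it follows that $\sup|\check r-r|=O_p(n^{-\epsilon})$. The functions $r$ and $w$ are continuous, so the estimated integrals in (4) converge.

Thus $\check\nu\to\nu$ whenever the limiting denominator is positive. In the remaining case, $\iota=0$ and $r\equiv1$, the estimated numerator is $O_p(n^{-\epsilon})$ and the estimated denominator is at least $1/\log n$. Hence $\check\nu\to0=\nu$. Consequently $\check\Sigma\to\Sigma_\iota$, and $\check S\to S$ and $\check q\to q^*$ uniformly, all in probability. Also, $\check q$ is 1-Lipschitz on each bin.

The reserved data are independent of the rest. It is therefore enough to prove (8) when the quantities computed from them are deterministic sequences with these limits. Removing the reserved data changes each sample size by a factor $1+o(1)$, which we suppress.

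Integrate (A.3), with $q=\check q$, against $\kappa_b$. By Minkowski's inequality, (C3) and $m\asymp N$, the remainder is $o_p(\delta)$. By (A.4) and (6), uniformly in $u\in Q_b$, we have $\phi_u\to\lambda_0S$ and $K_u(v)=K(v/h)/f_1(0)+o(1)$. Using (A.2) and $\lambda_0/\{mf_0(0)\}\sim1/N$, we obtain

$$\int\kappa_b(u)\{\widehat T_u(\check q)-E_1(\check q\mid u)\}\,du=\frac1{Nb^p}\sum_{i>n}\kappa(U_i/b)[S]_i+\frac1{f_1(0)nh^p}\sum_{i\le n}K(U_i/h)[q^*]_i+o_p(\delta).$$

To justify these replacements, note that their errors are sums of independent centred terms given the covariates. There are $O_p(mb^p)$ terms of size $o\{(mb^p)^{-1}\}$ and $O_p(nh^p)$ terms of size $o\{(nh^p)^{-1}\}$.

If $m\le n\log n$, then $nd^p\ge n^\epsilon$, and Lemma A.1 gives in the same way

$$\check\lambda_1\int\kappa_b(u)\{\widehat I_u^1(\check S)-E_1(\check S\mid u)\}\,du=\frac1{Nb^p}\sum_{i\le n}\kappa(U_i/b)[S]_i+o_p(\delta).$$

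If $m>n\log n$, this identity still holds. Its left side is zero, and the sum on the right has variance $O\{n/(N^2b^p)\}=o(\delta^2)$.

Since $y=\check\nu+\check\lambda_1\check S+\check q$ exactly, adding the last two displays gives

$$\widetilde\mu-\mu_b(P_n)=\frac1{Nb^p}\sum_{i=1}^N\kappa(U_i/b)[S]_i+\frac1{f_1(0)nh^p}\sum_{i\le n}K(U_i/h)[q^*]_i+o_p(\delta).$$

The first sum has variance $\{\Sigma_\iota\int\kappa^2+o(1)\}/(Nb^p)$. If $a<\infty$, then $\tau=0$ and the second sum is $o_p(\delta)$. If $a=\infty$, then $q^*=y-\nu$ and the internal part of the first sum is $o_p(\delta)$, so the two remaining sums are independent. In both cases the variance divided by $\delta^2$ tends to the value in (8). Each summand is $O(\delta^2)$, and Lindeberg's theorem completes the proof. ■

**Proof of Corollary 4.1.** Suppose first that $t>1-\beta/s$ and (9) holds. Put $\delta_0=(Nb^p)^{-1/2}$, so that (9) says $n\delta_0^{2+p/s}\to\infty$. Take $\ell\ge s+\beta-1$. For a sequence $\xi\to\infty$ with $\xi\le\log n$, take

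$$h=\xi b(N/n)^{1/p},\qquad d\asymp b/\xi,\qquad k=\lceil\delta_0^{-1}\xi^{-p-1}\rceil.$$

Then $nh^p=\xi^pNb^p$, so $\tau=0$ and $\delta\sim\delta_0$. If $\xi$ grows slowly enough,

$$h^s/\delta_0=\xi^s(n\delta_0^{2+p/s})^{-s/p}\to0.$$

Moreover,

$$d^\beta=O(\delta_0\xi^{-\beta}),\qquad \frac k{md^p}+\frac k{nh^p}=O(\delta_0/\xi),\qquad h^\beta k^{-t}\le\delta_0^{\beta/s+t}\xi^{p+1}=o(\delta_0).$$

Thus (C3) holds with a larger $A$, and (8) becomes (10).

If $a<\infty$, replace $s$ by some $s'\in(\beta,\min\{s,\beta+1\}]$ with $t>1-\beta/s'$. Here $Nb^p=O(n^{2\beta/(2\beta+p)})$, so (9) holds for $s'$ with a polynomial margin. The choices $\xi=\log n$ and $\ell=\lceil2\beta\rceil$ then work for all $s>\beta$ and $t>0$. ■

**Proof of Proposition 4.1.** For any real $\nu$, let $S=w(y-\nu)$ and $\Sigma(\nu)=\sum_j\lambda_j\mathrm{Var}_j(S)$. For every bounded $\phi$, we have $\sum_j\lambda_jE_j(w\phi)=E_1\phi$. Applying this to $\phi=(y-\nu)S$, $y-\nu$, $S$ and $1$ gives

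$$\mathrm{Cov}_1(Y,S)=\Sigma(\nu)+\lambda_0E_0S\,(E_0S-E_1S),\qquad\Sigma'(\nu)=-2\lambda_0E_0w\,(E_1S-E_0S).$$

The second identity shows that $\nu_0$ minimizes the convex quadratic $\Sigma(\nu)$. Hence $\Sigma_0\le\Sigma_1$. The first shows that, at $\nu=\nu_\iota$,

$$\mathrm{Cov}_1(Y,S)=\Sigma_\iota.\tag{A.7}$$

This identity also holds when $a=\infty$.

For $\iota=1$ we have $E_1q^*=\lambda_0E_0S=0$. Then (6) and (A.7) give

$$\lambda_1\Sigma_1=\sigma_1^2-E_1\{(1-\lambda_1w)(Y-\nu_1)^2\}<\sigma_1^2.$$

For $\iota=0$, the equality $E_0S=E_1S$ gives $\mathrm{Cov}_0(rY,S)=\mathrm{Cov}_1(Y,S)=\Sigma_0$. Therefore

$$\Sigma_{\rm DS}-\Sigma_0=\lambda_1\mathrm{Var}_1(Y/\lambda-S)+\lambda_0\mathrm{Var}_0(rY/\lambda-S).$$

The right side vanishes when $r\equiv1$. Conversely, if it vanishes, continuity shows that $\{r(y)-1\}y$ is constant on $\{r>0\}$. Since $E_0r=1$, the continuous function $r$ takes the value 1, so this constant is zero. Thus $r$ takes only the values 0 and 1 away from $y=0$, and continuity forces $r\equiv1$. ■

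**Proof of Theorem 4.2.** We use the following form of Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996). Let experiments $P_{n,\psi}$ be indexed by an inner product space. Suppose that their log likelihood ratios against $P_{n,0}$ are $\Lambda_n(\psi)-\|\psi\|^2/2+o_p(1)$, where $\Lambda_n$ is linear and $\Lambda_n(\psi)\to\mathcal N(0,\|\psi\|^2)$ under $P_{n,0}$. Suppose also that the normalized change in a real parameter converges to a continuous linear functional of $\psi$ with norm $\sigma$. Then any limit law of the normalized estimation error that is common to all $\psi$ has $\mathcal N(0,\sigma^2)$ as a convolution factor. Furthermore, for every estimator, the supremum over finite sets of $\psi$ of the lower limit of the maximal normalized squared risk is at least $\sigma^2$.

Below, $\psi$ ranges over the infinitely differentiable functions supported in $Q_1$.

(i) We may assume $\Sigma_\iota>0$. If $\iota=1$, or if $r\equiv1$ near $u=0$, put $S^*(y,u)=S(y)$. Otherwise, for $u$ near 0, put

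$$S^*(y,u)=S(y)-E_0(S\mid u)-\vartheta(u)\{r(y,u)-1\},\qquad\vartheta(u)=\frac{E_1(S\mid u)-E_0(S\mid u)}{E_0[\{r(Y,u)-1\}^2\mid u]}.$$

In this second case $S^*$ is $\beta$-smooth near 0, $\vartheta(0)=0$, and $E_j(S^*\mid u)=0$ for both $j$. With $\varepsilon(u)=\psi(u/b)/\sqrt{Nb^p}$, define

$$g_{j,n}(y\mid u)=g_j(y\mid u)\frac{1+\varepsilon(u)S^*(y,u)}{1+\varepsilon(u)E_j(S^*\mid u)},\qquad j=0,1.$$

These pairs have the same $\rho$ as $P$, and the same $r$ when $\iota=0$. Since $c>0$, the norm $\|\varepsilon\|_\beta$ is bounded in $n$. Each $\psi$ therefore gives a local sequence.

The likelihood ratio of each observation has mean one and tends uniformly to one. A second-order expansion of its logarithm and Lindeberg's theorem give the required form, with

$$\Lambda_n(\psi)=\sum_{i=1}^N\varepsilon(U_i)[S^*(\cdot,U_i)]_i,\qquad\|\psi\|^2=\Sigma_\iota\int\psi^2.$$

By (A.7),

$$\sqrt{Nb^p}\{\mu_b(P_{n,\psi})-\mu_b(P)\}\to\mathrm{Cov}_1(Y,S)\int\kappa\psi=\Sigma_\iota\int\kappa\psi.$$

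This functional has squared norm $\Sigma_\iota\int\kappa^2$, so the quoted results apply. Choosing for each $n$ the worst member of a finite set of $\psi$ again gives a local sequence. This proves (i).

(ii) Keep $g_0$ fixed, and let

$$g_{1,n}(y\mid u)=g_1(y\mid u)\frac{1+\varepsilon(u)y}{1+\varepsilon(u)\mu_1(u)},\tag{A.8}$$

where $\varepsilon(u)=x^s\psi(u/x)$ and $x=n^{-1/(2s+p)}$. This sequence is local in $\mathcal M_1$. It is local in $\mathcal M_0$ when $P\in\mathcal M_0$ and $\|\mu_1\|_s<\infty$. Since $b=o(x)$,

$$\mu_b(P_n)-\mu_b(P)=x^s\{\sigma_1^2\psi(0)+o(1)\}.$$

The Kullback–Leibler divergence between the two laws of the data is eventually at most $C\int\psi^2$, with $C$ independent of $\psi$. Because (9) fails, $\sqrt{Nb^p}\,x^s\ge\epsilon$ along a subsequence.

Suppose that $T_n$ is regular, and choose $M$ so that its limit law gives $(-M,M)$ mass greater than $3/4$. Choose $\psi$ with $\epsilon\sigma_1^2\psi(0)>2M$ and with $\int\psi^2$ so small that, by Pinsker's inequality, the total variation distance is eventually at most $1/2$. Along the subsequence, the intervals of radius $M/\sqrt{Nb^p}$ about $\mu_b(P)$ and $\mu_b(P_n)$ are eventually disjoint. Each contains $T_n$ with probability greater than $3/4$ under its own law. This contradicts the bound on total variation.

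(iii) Use (A.8) with $\varepsilon(u)=\psi(u/b)/\sqrt{Nb^p}$. Since $s=\beta$, this is a local sequence in either model. The expansion in (i) now holds with $\|\psi\|^2=\lambda_1\sigma_1^2\int\psi^2$, and the limiting functional is $\sigma_1^2\int\kappa\psi$. Its squared norm is $(\sigma_1^2/\lambda_1)\int\kappa^2$. ■

**Proof of Theorem 4.3.** For the upper bound, use $\widehat T_0(q)$ with $q(y)=y$, truncated to $[0,1]$. Take $\ell\ge s+\beta-1$, $h=\delta_*^{1/s}$, $d\asymp\delta_*^{1/\beta}$ with $d\le h$, and $k=\lceil1/\delta_*\rceil$. Both $md^p$ and $nh^p$ are at least $C^{-1}\delta_*^{-2}$. Hence $\zeta^2\le C\delta_*$, and $\eta\le2\delta_*$ when $t\ge1-\beta/s$. All three terms of (A.3) have $L^2$ norm $O(\delta_*)$ on $\mathcal E$. The complement of $\mathcal E$ contributes $O(n^{-2})=O(\delta_*)$.

For the lower bound it suffices to work in $\mathcal M_0$, with covariates uniform on $Q_1$. We use Le Cam's two-point bound: if two laws, or two mixtures, have target values a distance $v$ apart and total variation distance at most $1/2$, then $\mathcal R\ge v/8$. Fix a smooth $\psi$ supported in $Q_1$ with $\psi(0)=1$, and a small $\epsilon>0$. Consider

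$$g_0=g_1=1\pm\epsilon x^\beta\psi(u/x)(y-\tfrac12),\quad x=N^{-1/(2\beta+p)},$$

and

$$g_0=1,\quad g_1=1\pm\epsilon x^s\psi(u/x)(y-\tfrac12),\quad x=n^{-1/(2s+p)}.$$

In each case both signs give members of $\mathcal M_0$, and the divergence between them is $O(\epsilon^2)$. The two separations give the two terms of $\delta_*$.

For the remaining term we use random signs on small intervals, in the manner of Birgé and Massart (1995). Let $J=10N^2$. If $J^{2t}>n$, the term is $O(n^{-1/2})$ and is already covered. Otherwise put $x=(J^{2t}/n)^{1/(2\beta+p)}\le1$.

Divide $[0,1]$ into $J$ equal intervals. Let $\chi_\sigma$ equal, on the $j$th interval, a sign $\sigma_j$ times a copy of $\chi_0(y)=\{\cos(2\pi y)-\cos(4\pi y)\}/2$ with its argument rescaled to that interval. Define

$$r=1+\epsilon J^{-t}\chi_\sigma(y),\qquad g_0=1\pm\epsilon x^\beta\psi(u/x)\,\mathrm{sgn}(y-\tfrac12)\chi_\sigma(y),\qquad g_1=rg_0.$$

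Since $\int_0^1\chi_0=\int_0^1y\chi_0=0$ and $J$ is even, both $g_j$ are densities. The pair lies in $\mathcal M_0$, and for every $\sigma$,

$$\mu_1(0)=\tfrac12\pm\tfrac14\epsilon^2J^{-t}x^\beta\int_0^1\chi_0^2.$$

Give the signs independent uniform distributions. On the set where the $N$ responses fall in distinct intervals, the mixture density equals the product of the sign-averaged densities. These averages are 1 for the external data and

$$1\pm\epsilon^2J^{-t}x^\beta\psi(u/x)\,\mathrm{sgn}(y-\tfrac12)\chi_\sigma^2(y)$$

for the internal data, where $\chi_\sigma^2$ does not depend on $\sigma$. Under either product law the complement of that set has probability at most $N^2/J=1/10$. Each mixture is therefore within $1/10$ of its product law in total variation.

The divergence between the two product laws is at most $C\epsilon^4nJ^{-2t}x^{2\beta+p}=C\epsilon^4$. For small $\epsilon$, Le Cam's bound gives $\mathcal R\ge C^{-1}J^{-t}x^\beta$, which has order $n^{-\beta/(2\beta+p)}N^{-2tp/(2\beta+p)}$. ■
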